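# Minimax Bounds for Transporting Experimental Results across s-Hedges under Bounded Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sID algorithm of Bareinboim and Pearl gives no estimate when it meets an s-hedge. This article bounds how much can be recovered in that case. We consider positive discrete models whose hidden confounders are independent, have two children each, and together change the probabilities of any one mechanism by a factor of at most $\Gamma$. Suppose that $m$ mechanisms differ between the populations, all at bidirected distance at least $d\ge2$ from the $k$ treatments, and put $\theta=(\Gamma-1)/(\Gamma+1)$. For $k\le\theta^{-2}$ and $m\le\theta^{-2(d-1)}$, we construct diagrams on which every method errs by at least $\sqrt{km}\,\theta^{d+1}/50$, even if it is given the whole source model. For $\Gamma<2$, an explicit formula has logarithmic error at most $2\sqrt{km}\,\lambda^{d+1}/(2-\Gamma)$, where $\lambda=\theta/(1-2\theta)$, whatever the size and the degrees of the diagram. The two bases agree to first order as $\Gamma\to1$. If treatment assignment may also differ, the worst-case order of the error as $\Gamma\to1$ falls from $d+1$ to $\lceil d/2\rceil+1$. For $\Gamma>5$, a single changed mechanism can cause a constant error at any distance. When confounders may have $c$ children, the threshold for decay is $1+\Theta(1/c)$.

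# 1 Introduction

The population in which an experiment is run almost always differs from the population in which its result is used. Investigators commonly disregard differences that seem remote from the treatment under study. This article asks when that practice is justified, and what it costs.

Pearl and Bareinboim [2] introduced selection diagrams to record where two populations may differ. Bareinboim and Pearl [1] then determined when a causal effect in the target population can be computed from experiments in the source and observations in the target. Their algorithm, sID, returns either a transport formula or an obstruction called an *s-hedge*. They also showed that the obstruction is nonlocal. In their counterexamples, a change in one mechanism is passed along confounded variables, cannot be detected in the observational data, and appears only when the treatment is set.

Since sID is complete, it can be improved only by using more assumptions or more information, or by accepting an approximate answer. We allow all three. We bound the strength of hidden confounding, as in sensitivity analysis [7], and ask for the smallest error that can be guaranteed. Our lower bounds also let the analyst know the entire source model. The differences between the populations are not assumed small: a changed mechanism may depend on its observed parents in a completely new way.

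Below a constant level of confounding, the error decays exponentially with the distance from the selection nodes to the treatments, measured along bidirected edges. This level depends on how many children a confounder may have. It does not depend on the degrees of the diagram or on the number of confounded paths. Above a second constant level, the error need not decay at all.

Section 2 gives three examples and lists the contributions. Section 3 defines the model and the error. Section 4 states the lower bounds, and Section 5 gives formulas that approach them. Section 6 discusses related work, and Section 7 concludes. The main proofs are in the appendices.

# 2 Motivation

In these examples $\theta=(\Gamma-1)/(\Gamma+1)$ measures the strength of confounding, and each bidirected edge stands for its own independent confounder.

**Example 1.** *Two hospitals prescribe a treatment $X$ in the same way, but their patients differ in diet $Z$. Both $X$ and $Z$ affect recovery $Y$, and each is confounded with it. The diagram is $X\to Y\leftarrow Z$ and $X\leftrightarrow Y\leftrightarrow Z$, with $S\to Z$.*

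This is the sb-graph of [1], in which $P^*_x(y)$ is not transportable. Consider nevertheless

$$\sum_z P^*(x,z,y)\,\frac{P(y\mid do(x,z))}{P(x,y\mid do(z))}.\tag{1}$$

The fraction is an inverse propensity weight that depends on the outcome. It is measured by experiments in the source and applied to the target. We will see that (1) has error $O(\theta^3)$ and that no method achieves a better order. For $\Gamma=1.2$, its relative error is below $0.35\%$.

**Example 2.** *The changed variable $Z$ is now $d$ bidirected edges from $X$. The two may be joined by any number of confounded paths, through variables of any degree.*

Adding up the contributions of the paths gives no useful bound, because there can be arbitrarily many. Yet for $\Gamma=1.5$, the analogue of (1) is correct within a factor $\exp(4\cdot3^{-(d+1)})$ in every such diagram. For $\Gamma=6$, no method has a guarantee that tends to zero with $d$.

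**Example 3.** *Return to Example 1, and let the hospitals differ in prescribing as well. This adds a selection arrow into $X$.*

Selection arrows into the treatments cannot create an s-hedge for $P^*_x(y)$. The smaller forest of an s-hedge avoids the treatments and must already contain a selection node. These arrows do affect accuracy, however. In this example, the best possible error rises from order $\theta^3$ to order $\theta^2$.

For the bounded models defined in the next section, our contributions are as follows.

- We prove lower bounds on the error of any method, in terms of the distance from the changed mechanisms to the treatments and the number of each.
- For sufficiently weak confounding, we give one formula, valid in every diagram with unchanged treatment assignment, whose error has the same form.
- We show that a change in treatment assignment halves the useful distance in the worst case.
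- We show that decay with distance stops at a critical confounding strength, and we bound that strength on both sides.

# 3 Preliminaries

We use the structural causal models of [1]. The set $V$ of observed variables is finite, the variables have finite domains, and their directed graph is acyclic.

The *confounders* are independent hidden variables $U_e$, $e\in\mathcal E$. Each is indexed by its set $e\subseteq V$ of children, with $|e|\ge2$. Confounders with the same children are merged, and $\mathcal E$ is part of the diagram. The diagram has *width* $c\ge2$ if $|e|\le c$ for all $e$. Width 2 means one independent confounder for each bidirected edge, as in the counterexamples of [1].

Two variables are adjacent if they share a confounder, and $\operatorname{dist}$ is the resulting graph distance. Directed edges play no part in it.

Integrating out the private noise of variable $i$ gives its *mechanism* $\kappa_i(v_i\mid pa_i,u)$, which depends on $u$ only through $(u_e)_{e\ni i}$.

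**Definition 1** (Bounded Confounding). *Let $\Gamma>1$. A model is $\Gamma$-bounded if, for all $i,v_i,pa_i,u,u'$,*

$$0<\kappa_i(v_i\mid pa_i,u)\le\Gamma\,\kappa_i(v_i\mid pa_i,u').$$

Put $\theta=(\Gamma-1)/(\Gamma+1)$. A *sign* is a variable with values $\pm1$. The mechanism of a sign satisfies Definition 1 whenever its conditional mean always lies in $[-\theta,\theta]$.

Let $W$ be the set of variables that receive selection arrows in a diagram $D$. A source model $M$ and a target model $M^*$ are *compatible with $D$* if both have its graph and, for every $i\notin W$, they agree on $\kappa_i$ and on the law of each $U_e$ with $i\in e$. Stars mark target quantities. The analyst knows the two observational distributions $P,P^*$ and the set $I$ of all interventional distributions of the source.

Following [12], define for $T\subseteq V$

$$Q[T](v)=\mathbb E_U\prod_{i\in T}\kappa_i(v_i\mid pa_i,U).$$

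This is the probability of $v_T$ when all the other variables are set to their values in $v$. So every $Q[T]$ is known from $(P,I)$, and $Q^*[V]=P^*$. Compatibility gives

$$Q^*[T]=Q[T]\qquad\text{if }T\cap W=\emptyset.\tag{2}$$

**Definition 2** (Transport Error). *For a diagram $D$ with disjoint sets $X$ of treatments and $Y$ of outcomes, let*

$$\operatorname{Err}_\Gamma(D)=\inf_{\widehat p}\ \sup_{M,M^*,x,y}\ \big|\widehat p_{x,y}(P,I,P^*)-P^*_x(y)\big|.$$

*The infimum is over all functions of the known distributions. The supremum is over all compatible pairs of $\Gamma$-bounded models, with any finite observed domains.*

*Let $R_{c,\Gamma}(k,m,d)$ be the supremum of $\operatorname{Err}_\Gamma(D)$ over diagrams of width $c$ with $|X|=k$, $|W|=m$ and $\operatorname{dist}(X,W)\ge d$.*

The following is a quantitative form of Lemma 2 of [1].

**Lemma 1.** *Suppose that two compatible $\Gamma$-bounded pairs have the same source model and the same $P^*$, and that their values of $P^*_x(y)$ differ by $\Delta$. Then $\operatorname{Err}_\Gamma(D)\ge\Delta/2$. This remains true if the estimator is also given the source model.*

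*Proof.* The estimator receives the same input in both cases, so it misses one of the two values by at least $\Delta/2$. ∎

To illustrate, take the s-bow graph $X\to Y$, $X\leftrightarrow Y$, $S\to Y$. Let the confounder $U$ be a uniform sign, let $X$ have mean $\theta U$, and let $Y$ have mean

$$\frac{\sigma\theta}2\,(U-\theta X).$$

Set $\sigma=0$ in the source and $\sigma=\pm1$ in two targets. Since $\mathbb E[U\mid X]=\theta X$, both targets have the uniform observational distribution. Under $do(X=1)$, the probability of $Y=1$ is $1/2-\sigma\theta^2/4$. Hence $\operatorname{Err}_\Gamma\ge\theta^2/4$.

# 4 Characterizing unavoidable error

All the results of this section are proved through Lemma 1, with binary observed variables and binary confounders. They therefore hold against an analyst who knows every source mechanism and every source counterfactual.

**Theorem 1.** *Let $\Gamma>1$, $k,m\ge1$ and $d\ge2$. There is a diagram $D$ of width 2, with one outcome, $|X|=k$, $|W|=m$ and $\operatorname{dist}(X,W)=d$, such that*

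$$\operatorname{Err}_\Gamma(D)\ \ge\ \frac{\theta}{50}\,\min\{1,\sqrt k\,\theta\}\,\min\{1,\sqrt m\,\theta^{d-1}\}.$$

*For $k=m=1$ and $d=2$, it is the sb-graph.*

*Proof.* See Appendix 2. ∎

Remote differences therefore accumulate. Taking $m\ge\theta^{-2(d-1)}$ gives a lower bound that does not depend on $d$.

The next result concerns Example 3. A change in treatment assignment and a change elsewhere can cancel in the observed data at the variable halfway between them.

**Theorem 2.** *Let $d\ge2$. There is a diagram $D$ of width 2 on $d+1$ variables, with one treatment and one outcome, whose selection arrows point to the treatment and to one variable at distance $d$ from it, such that for every $\Gamma>1$,*

$$\operatorname{Err}_\Gamma(D)\ge\tfrac14\,\theta^{\lceil d/2\rceil+1}.$$

*For $d=2$, it is the diagram of Example 3.*

*Proof.* See Appendix 2. ∎

With stronger confounding, one changed mechanism suffices for a constant error at any distance.

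**Theorem 3.** *Suppose that $c=2$ and $\Gamma>5$, or that $c\ge3$ and $\Gamma>c/(c-2)$. There is a constant $b=b(c,\Gamma)>0$ such that $R_{c,\Gamma}(1,1,d)\ge b$ for every $d$.*

*Proof.* See Appendix 2. ∎

# 5 General formulas for approximate transport

For a diagram of width $c$, define

$$\gamma=\begin{cases}\Gamma&\text{if }c=2,\\ \Gamma^c&\text{if }c\ge3,\end{cases}\qquad K=\frac1{2-\gamma},\qquad\lambda=\frac{K-1}{K+1}=\frac{\gamma-1}{3-\gamma}.\tag{3}$$

If $\gamma<2$, then $0<\lambda<1$. For width 2, $\lambda=\theta/(1-2\theta)$.

When $X\cap W=\emptyset$, formula (1) generalizes to

$$\widehat P_x(y)=\sum_{v\setminus(x\cup y)}P^*(v)\,\frac{P_{x,w}\big(v\setminus(x\cup w)\big)}{P_w(v\setminus w)}.\tag{4}$$

It uses two source experiments. One randomizes $W$ and leaves the treatments to their usual mechanisms. The other randomizes both $W$ and $X$. Evaluating (4) requires no knowledge of the graph beyond the set $W$.

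**Theorem 4.** *Let $D$ have width $c$, with $|X|=k$, $|W|=m$ and $\operatorname{dist}(X,W)\ge d\ge1$. If the target model is $\Gamma$-bounded and $\gamma<2$, then for all $x,y$,*

$$\left|\log\frac{\widehat P_x(y)}{P^*_x(y)}\right|\le\delta,\qquad\text{where }\ \delta=cK\sqrt{km}\,\lambda^{d+1}.$$

*Moreover, $\operatorname{Err}_\Gamma(D)\le\delta$.*

*Proof.* See Appendix 2. ∎

The bound does not involve the number of variables, their degrees, the sizes of their domains, or the smallest probability in the model. Since it bounds relative error, it also applies to rare outcomes. Taking ratios gives the bound $2\delta$ for conditional effects.

**Corollary 1.** *Let $1<\Gamma<2$, $d\ge2$, $1\le k\le\theta^{-2}$ and $1\le m\le\theta^{-2(d-1)}$. Then*

$$\frac{\sqrt{km}}{50}\,\theta^{d+1}\ \le\ R_{2,\Gamma}(k,m,d)\ \le\ \frac{2\sqrt{km}}{2-\Gamma}\Big(\frac{\theta}{1-2\theta}\Big)^{d+1}.$$

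*Proof.* Combine Theorems 1 and 4. ∎

The error $R_{c,\Gamma}$ is nondecreasing in $\Gamma$. Let $\Gamma_{\rm crit}(c)$ be the supremum of the values of $\Gamma$ for which $R_{c,\Gamma}(1,1,d)\to0$ as $d\to\infty$.

**Corollary 2** (threshold). *We have $2\le\Gamma_{\rm crit}(2)\le5$. For $c\ge3$,*

$$2^{1/c}\le\Gamma_{\rm crit}(c)\le\frac c{c-2}.$$

*In particular, $\Gamma_{\rm crit}(c)=1+\Theta(1/c)$.*

*Proof.* Combine Theorems 3 and 4. ∎

If treatment assignment may change, the source no longer supplies the weights in (4). We then use experimental data for the variables near the treatments and target data for the others.

For the next formula and theorem, let $W$ denote the changed variables *outside* $X$. Suppose that $\operatorname{dist}(X,W)\ge d$, and put $r=\lceil d/2\rceil$. Number the variables $1,\dots,n$ in topological order, and let $T_i=\{1,\dots,i\}$. Define

$$\widetilde P_x(v\setminus x)=\prod_{i\notin X}\widetilde q_i,\qquad
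\widetilde q_i=\begin{cases}P_{x,w}\big(v_i\mid v_{T_{i-1}\setminus(X\cup W)}\big)&\text{if }\operatorname{dist}(i,X)<r,\\[2pt] P^*\big(v_i\mid v_{T_{i-1}}\big)&\text{if }\operatorname{dist}(i,X)\ge r.\end{cases}\tag{5}$$

**Theorem 5.** *Let $D$ have width $c$ and $n$ variables, with selection arrows only into $X\cup W$. Let $|X|=k$, $|W|=m$ and $\operatorname{dist}(X,W)\ge d\ge1$. If the target model is $\Gamma$-bounded and $\gamma<2$, then $\widetilde P_x$ is a probability distribution, and its total variation distance from $P^*_x$ is at most*

$$\tfrac12\,cK\sqrt{n\max\{k,m\}}\ \lambda^{\lceil d/2\rceil+1}.$$

*Proof.* See Appendix 2. ∎

**Corollary 3.** *Fix $d\ge2$ and let $\Gamma\to1$. The diagram of Theorem 2 has error $\Theta(\theta^{\lceil d/2\rceil+1})$. Once the selection arrow into its treatment is removed, the error is $O(\theta^{d+1})$.*

*Proof.* The first statement follows from Theorems 2 and 5, and the second from Theorem 4. ∎

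# 6 Other perspectives on approximate transport

The exact theory of [1] has been extended to several sources and to arbitrary collections of experiments [3]. For effects that are not transportable, Jalaldoust, Bellot and Bareinboim [4] compute bounds by optimizing over the models compatible with a given instance. Felekis et al. [5] obtain certified intervals for targets in a metric neighborhood of the source, and Asiaee et al. [6] give sharp bounds under a restricted shift of the outcome distribution. These works are the closest in purpose. Our restriction is on confounding within a population, and accuracy comes from the location of the change. We know of no earlier upper or lower bounds on transport error in terms of this distance.

Definition 1 applies a bound in the style of Rosenbaum [7] to every mechanism. The order $\theta^2$ for a single confounded edge reflects the familiar fact that confounding bias involves the product of two associations [8]. Schulman and Srivastava [9] studied the stability of identification formulas and found that it can deteriorate rapidly with the size of the graph.

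The idea behind (4), of measuring a confounding bias in one place and correcting for it in another, appears in experimental grounding [10] and in negative control methods [11]. There, the transfer of the bias is a modeling assumption. Theorem 4 derives an approximate transfer from the diagram.

Our upper bounds rest on a correlation inequality for factor models, which for width 2 are known as Holant or edge-coloring models. The zero-free regions of Regts [13] for these models require each factor to be within $O(1/\Delta)$ of a constant, where $\Delta$ is the maximum degree. Chen, Chen and Zhang [14] prove spectral independence with no dependence on degree for log-concave Boolean Holant measures. Lemma 3 below allows arbitrary factors, alphabets and degrees, provided that, for width 2, each factor varies by a ratio below 2.

The proof expands the square of a sum of local operators. This method is due to Knabe [15], and was developed for particle systems by Boudou, Caputo, Dai Pra and Posta [16]. The chains in Theorems 1 and 2 are noisy versions of the parity constructions in [1]. Theorem 3 uses a result of Montanari, Mossel and Sly [17].

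# 7 Conclusions

An s-hedge rules out exact transport, but it does not determine how large the error must be. For independent confounders of bounded width and sufficiently small strength, the worst-case error decays exponentially with the distance from the changed mechanisms to the treatments. Our lower bounds show that even the full source model would not improve the exponents $d+1$ and $\lceil d/2\rceil+1$. Beyond a constant strength of confounding, the nonlocality found in [1] persists with an error of constant size.

The bounds concern exact distributions, and they leave sampling error aside. They are also worst-case over diagrams, so a particular diagram may allow better accuracy. In particular, the exact formula of sID should be preferred whenever it exists. We have not determined the exact base of the decay at fixed $\Gamma$, the exact value of $\Gamma_{\rm crit}(c)$, or whether Theorem 5 needs the factor $\sqrt n$.

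# Appendix 1: correlations among confounders

Throughout this appendix the constants are those of (3), and $\gamma<2$.

Let $p$ be the product law of finite-valued confounders, restricted to its support. For each $i\in V$, let $g_i$ be a function of $(u_e)_{e\ni i}$ with $1\le g_i\le\Gamma$. Write $g_J=\prod_{i\in J}g_i$, and define the probability measure

$$\mu(u)=p(u)\,g_V(u)/Z.$$

Inner products, norms, variances and covariances refer to $\mu$.

Let $D_eF$ be $F$ minus its $p$-average over the coordinate $u_e$. The $D_e$ are commuting orthogonal projections in $L^2(p)$. Recalling that $e$ is a set of variables, define

$$L_eF=\frac{D_eF}{g_e},\qquad H=\sum_{e\in\mathcal E}L_e.$$

The weight $g_{V\setminus e}$ does not depend on $u_e$, so

$$\langle L_eF,G\rangle=Z^{-1}\,\mathbb E_p\big[g_{V\setminus e}\,(D_eF)(D_eG)\big].$$

Thus $L_e$ is self-adjoint and positive semidefinite in $L^2(\mu)$, and its kernel consists of the functions that do not depend on $u_e$. The kernel of $H$ therefore consists of the constants. Every function of mean zero can consequently be written as $HF$.

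Fix $F$ and put $\varphi_e=L_eF$. For $a\in\mathbb R^{\mathcal E}$, let

$$\Phi(a)=\Big\|\sum_ea_e\varphi_e\Big\|^2.$$

Write $\mathbf 1$ for the all-ones vector, $\mathbf 1_J$ for the indicator of $\{e:J\subseteq e\}$, and $\mathbf 1_i=\mathbf 1_{\{i\}}$. Products of such vectors are taken coordinatewise.

A *separation* is a partition $V=V_+\sqcup V_0\sqcup V_-$ such that no $e$ meets both $V_+$ and $V_-$. Its *sign vector* $s$ has $s_e=1$ if $e$ meets $V_+$, $s_e=-1$ if $e$ meets $V_-$, and $s_e=0$ otherwise.

**Lemma 2.** *For every $F$ and every separation,*

$$\Phi(s)\le K\,\Phi(\mathbf 1)\qquad\text{and}\qquad\sum_{i\in V}\Phi(\mathbf 1_i)\le cK\,\Phi(\mathbf 1).$$

*Proof.* For $e,f\in\mathcal E$, set $\Psi_{ef}=\mathbb E_\mu[g_{e\cap f}\,\varphi_e\varphi_f]$. The weight $g_{V\setminus(e\cup f)}$ depends on neither $u_e$ nor $u_f$. Hence

$$Z\,\Psi_{ef}=\mathbb E_p\big[g_{V\setminus(e\cup f)}(D_eF)(D_fF)\big]=\mathbb E_p\big[g_{V\setminus(e\cup f)}(D_eD_fF)^2\big]\ge0.\tag{6}$$

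**Case $c=2$.** For each $i$, consider the quadratic form

$$\Psi^i(a)=\mathbb E_\mu\Big[g_i\Big(\sum_{e\ni i}a_e\varphi_e\Big)^2\Big].$$

It satisfies $\Phi(a\mathbf 1_i)\le\Psi^i(a)\le\Gamma\,\Phi(a\mathbf 1_i)$. Two distinct edges at $i$ meet only in $i$, so its off-diagonal coefficients are nonnegative by (6). Its diagonal coefficients are at least $\|\varphi_e\|^2$. It follows that

$$\Phi(\mathbf 1_i)\ge\frac1\Gamma\sum_{e\ni i}\|\varphi_e\|^2.\tag{7}$$

Since $K=1/(2-\Gamma)\ge\Gamma$, all the numbers $K/\Gamma-s_es_f$ are nonnegative. So we also have

$$K\Phi(\mathbf 1_i)-\Phi(s\mathbf 1_i)\ \ge\ \frac K\Gamma\Psi^i(\mathbf 1)-\Psi^i(s)\ \ge\ \sum_{e\ni i}\Big(\frac K\Gamma-s_e^2\Big)\|\varphi_e\|^2.\tag{8}$$

Now expand $K\Phi(\mathbf 1)-\Phi(s)$ over ordered pairs of edges. Disjoint pairs contribute nonnegative terms, by (6). Each pair of distinct adjacent edges occurs at exactly one variable, and each diagonal term occurs at two. Therefore

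$$K\Phi(\mathbf 1)-\Phi(s)\ \ge\ \sum_i\big[K\Phi(\mathbf 1_i)-\Phi(s\mathbf 1_i)\big]-\sum_e(K-s_e^2)\|\varphi_e\|^2.$$

For $i\in V_0$, bound the bracket by (8). For $i\notin V_0$, the bracket equals $(K-1)\Phi(\mathbf 1_i)$, and we use (7). The resulting coefficient of $\|\varphi_e\|^2$ is as follows.

| Endpoints of $e$ in $V_0$ | Coefficient |
|---|---|
| 0 | $(K-1)(2/\Gamma-1)\ge0$ |
| 1 | $(2K-1)/\Gamma-K=0$ |
| 2 | $K(2/\Gamma-1)\ge0$ |

This proves the first inequality. The same counting of pairs, followed by (7), gives

$$\sum_i\Phi(\mathbf 1_i)\le\Phi(\mathbf 1)+\sum_e\|\varphi_e\|^2\le\Phi(\mathbf 1)+\frac\Gamma2\sum_i\Phi(\mathbf 1_i).$$

Rearranging proves the second.

**Case $c\ge3$.** Let $\Psi(a)=\sum_{e,f}a_ea_f\Psi_{ef}$. Expanding $g_{e\cap f}=\sum_{J\subseteq e\cap f}\prod_{i\in J}(g_i-1)$ gives

$$\Psi(a)=\sum_{J\subseteq V}\mathbb E_\mu\Big[\prod_{i\in J}(g_i-1)\Big(\sum_{e\supseteq J}a_e\varphi_e\Big)^2\Big].$$

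All the terms are nonnegative, and the term $J=\emptyset$ is $\Phi(a)$. Thus $\Phi\le\Psi$. Using this for each $\mathbf 1_J$, and then using (6), we get

$$\Psi(\mathbf 1)-\Phi(\mathbf 1)\le\sum_{J\ne\emptyset}(\Gamma-1)^{|J|}\Psi(\mathbf 1_J)=\sum_{e,f}\big(\Gamma^{|e\cap f|}-1\big)\Psi_{ef}\le(\Gamma^c-1)\Psi(\mathbf 1).$$

So $\Psi(\mathbf 1)\le K\Phi(\mathbf 1)$. Both claims follow, because (6) also gives

$$\Phi(s)\le\Psi(s)\le\Psi(\mathbf 1),\qquad\sum_i\Phi(\mathbf 1_i)\le\sum_{e,f}|e\cap f|\,\Psi_{ef}\le c\,\Psi(\mathbf 1).\qquad∎$$

Say that a function is *carried by* $A\subseteq V$ if it depends only on the confounders that meet $A$.

**Lemma 3.**

*(a) If each $h_i$ is carried by $\{i\}$, then $\operatorname{Var}(\sum_ih_i)\le cK\sum_i\operatorname{Var}h_i$.*

*(b) If $f$ is carried by $A$, $h$ is carried by $B$, and $\operatorname{dist}(A,B)\ge d\ge1$, then*

$$|\operatorname{Cov}(f,h)|\le\lambda^{d-1}\sqrt{\operatorname{Var}f\,\operatorname{Var}h}.$$

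*Proof.* We may assume that all the functions have mean zero.

(a) Choose $F$ with $HF=G:=\sum_ih_i$. If $i\notin e$, then $\langle h_i,L_eF\rangle=\langle L_eh_i,F\rangle=0$. By Cauchy–Schwarz and Lemma 2,

$$\|G\|^2=\sum_i\Big\langle h_i,\sum_{e\ni i}\varphi_e\Big\rangle\le\Big(\sum_i\|h_i\|^2\Big)^{1/2}\sqrt{cK}\,\|G\|.$$

(b) First take a separation, and let $f_+$ and $f_-$ be unit vectors of mean zero carried by $V_+$ and $V_-$. Put $H_s=\sum_es_eL_e$. Then $H_sf_\pm=\pm Hf_\pm$, so $H(f_++f_-)=H_s(f_+-f_-)$. Choose $F$ with $HF=f_++f_-$. Self-adjointness and Lemma 2 give

$$\|f_++f_-\|^2=\langle f_++f_-,HF\rangle=\langle f_+-f_-,H_sF\rangle\le\sqrt K\,\|f_+-f_-\|\,\|f_++f_-\|.$$

With $\rho=\langle f_+,f_-\rangle$, this implies $1+\rho\le K(1-\rho)$. Hence

$$\langle f_+,f_-\rangle\le\lambda.\tag{9}$$

For $j\ge1$, let $f_j$ be the conditional expectation of $f$ given all confounders that have a child at distance at least $j$ from $A$. The remaining confounders have all their children at distance less than $j$, so their conditional law involves only the factors $g_i$ with $\operatorname{dist}(i,A)<j$. Consequently $f_j$ is carried by $\{i:\operatorname{dist}(i,A)<j\}$. By definition, $f_{j+1}$ is carried by $\{i:\operatorname{dist}(i,A)>j\}$.

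These two sets are the sides of a separation. The tower property and (9) give

$$\|f_{j+1}\|^2=\langle f_j,f_{j+1}\rangle\le\lambda\,\|f_j\|\,\|f_{j+1}\|.$$

So $\|f_d\|\le\lambda^{d-1}\|f\|$. Finally, $\langle f,h\rangle=\langle f_d,h\rangle$, because $h$ depends only on the confounders conditioned on in $f_d$. ∎

**Lemma 4.** *In a $\Gamma$-bounded model of width $c$, let $A,B\subseteq T\subseteq V$ satisfy $\operatorname{dist}(A,B)\ge d\ge1$. For every $v$,*

$$\left|\log\frac{Q[T]\;Q[T\setminus(A\cup B)]}{Q[T\setminus A]\;Q[T\setminus B]}\right|\le cK\sqrt{|A||B|}\ \lambda^{d+1}.$$

*Proof.* Fix $v$, so that each $\kappa_i$ is a function of the confounders alone. Assume first that they are finite-valued. For $s,t\in[0,1]$, let

$$\Lambda(s,t)=\log\mathbb E_p\Big[\prod_{i\in A}\kappa_i^{\,s}\prod_{i\in B}\kappa_i^{\,t}\prod_{i\in T\setminus(A\cup B)}\kappa_i\Big].$$

The logarithm in the statement equals $\int_0^1\!\int_0^1\partial_s\partial_t\Lambda\,ds\,dt$. Its integrand is

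$$\operatorname{Cov}\Big(\sum_{i\in A}\log\kappa_i,\ \sum_{i\in B}\log\kappa_i\Big),$$

taken under $p$ tilted by the product in the definition of $\Lambda$. This measure has the form $\mu$: divide each factor by its minimum, and put $g_i=1$ for $i\notin T$.

Each $\log\kappa_i$ ranges over an interval of length at most $\log\Gamma\le\gamma-1\le2\lambda$, so its variance is at most $\lambda^2$. By Lemma 3, the covariance is at most

$$\lambda^{d-1}\sqrt{cK|A|\lambda^2}\,\sqrt{cK|B|\lambda^2}$$

in absolute value, as required.

For general confounders, replace the $\kappa_i$ by their conditional expectations with respect to a finite partition of each confounder's domain. This preserves the ratio bound. Along a suitable sequence of partitions these bounded functions converge in $L^1$, so each $Q$ converges. ∎

# Appendix 2: proofs of the theorems

## The lower bounds

In the three constructions, all observed variables are signs and all confounders are independent uniform signs. Each construction has a parameter $\sigma$. The source has $\sigma=0$, and the two targets have $\sigma=\pm1$.

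A *wire* of length $\ell\ge1$ and amplitude $\tau\in[-1,1]$ is a chain $Z_1\to\cdots\to Z_\ell\to Y$ in which each $Z_j$ shares a confounder $U_j$ with its successor. Its equations are

$$Z_1=U_1\varepsilon_1,\qquad Z_j=Z_{j-1}U_{j-1}U_j\varepsilon_j\quad(2\le j\le\ell).$$

The $\varepsilon_j$ are independent private signs, with $\mathbb E\varepsilon_1=\tau\theta$ and $\mathbb E\varepsilon_j=\theta$ for $j\ge2$. These mechanisms are $\Gamma$-bounded, and only that of $Z_1$ depends on $\tau$. The mechanism of $Y$ may use the *signal* $\xi=Z_\ell U_\ell$.

**Lemma 5.** *The vector $(Z_1,\dots,Z_\ell)$ is uniform and independent of $\xi$, and $\mathbb E\xi=\tau\theta^\ell$. Under an intervention on $Z_1$, $\mathbb E\xi=0$.*

*Proof.* By induction, $Z_jU_j=\varepsilon_1\cdots\varepsilon_j$. Thus $\xi$ is the product of the private signs, and the $Z_j$ are independent and uniform given those signs. Under $do(Z_1=z)$, we have $\xi=zU_1\varepsilon_2\cdots\varepsilon_\ell$. ∎

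**Lemma 6.** *For $n\ge1$ and $0<t\le1$, there is an odd function $\psi_{n,t}:\{\pm1\}^n\to[-1,1]$ whose mean on independent signs of mean $t$ is at least $0.3\min\{1,t\sqrt n\}$.*

*Proof.* Put $N=\min\{n,\lfloor t^{-2}\rfloor\}$ and $z=t\sqrt N$. Then $\min\{1,t\sqrt n\}/\sqrt2\le z\le1$. Take

$$\psi_{n,t}(\xi)=\sin\Big(\omega\sum_{j\le N}\xi_j\Big),\qquad\omega=\arctan N^{-1/2}.$$

Its mean is the imaginary part of $(\cos\omega+it\sin\omega)^N$. This complex number has modulus at least $(1+1/N)^{-N/2}\ge e^{-1/2}$. Its argument $N\arctan(t/\sqrt N)$ lies in $[\pi z/4,z]$. The mean is therefore at least $e^{-1/2}\sin(\pi z/4)\ge e^{-1/2}z/\sqrt2$, and $e^{-1/2}/2>0.3$. ∎

**Proof of Theorem 1.** Attach to $Y$ a total of $m$ disjoint wires of length $d-1$ and amplitude $\sigma$. Let $W$ consist of their first variables, and let $\xi=(\xi_1,\dots,\xi_m)$ be their signals.

Add $k$ treatments $X_j\to Y$. Each shares a new confounder $U'_j$ with $Y$ and has mean $\theta U'_j$. Then $\operatorname{dist}(X,W)=d$.

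Put $\alpha=\psi_{k,\theta}$, $\beta=\psi_{m,\theta^{d-1}}$ and $\bar\alpha(x)=\mathbb E[\alpha(U')\mid X=x]$. Give $Y$ the conditional mean

$$\frac\theta2\,\beta(\xi)\,\big(\alpha(U')-\bar\alpha(X)\big).$$

This lies in $[-\theta,\theta]$, and the mechanism does not depend on $\sigma$.

The wires are independent of $(X,U')$, and the last factor has mean zero given $X$. Hence $Y$ is uniform given all the other observed variables. By Lemma 5, the observational distribution is uniform for every $\sigma$.

Now set every treatment to 1. The vector $U'$ remains uniform, so the odd function $\alpha$ has mean zero. Let $\beta_0$ be the mean of $\beta(\xi)$ when $\sigma=1$. Since $\beta$ is odd, the two targets give

$$P^*_{(1,\dots,1)}(Y=1)=\frac12-\frac{\sigma\theta}4\,\bar\alpha(1,\dots,1)\,\beta_0.$$

Given the observation $X=(1,\dots,1)$, the $U'_j$ are independent with mean $\theta$. So Lemma 6 gives

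$$\bar\alpha(1,\dots,1)\ge0.3\min\{1,\sqrt k\,\theta\},\qquad\beta_0\ge0.3\min\{1,\sqrt m\,\theta^{d-1}\}.$$

Lemma 1 finishes the proof, since $0.09/4>1/50$. ∎

**Proof of Theorem 2.** Put $r=\lceil d/2\rceil$ and attach two wires to $Y$. The first has length $r$ and amplitude $\sigma$, and its first variable is the treatment $X$. The second has length $d-r$ and amplitude $-\sigma\theta^{2r-d}$. Selection arrows point to the first variable of each wire, and these two variables are at distance $d$. Give $Y$ the mean $\theta(\xi+\xi')/2$, where $\xi$ and $\xi'$ are the two signals.

By Lemma 5, the signals have means $\sigma\theta^r$ and $-\sigma\theta^r$, and they are independent of the observed wire variables. The observational distribution is therefore uniform for every $\sigma$.

Setting $X$ makes the mean of the first signal zero and leaves the second unchanged. So $P^*_x(Y=1)=1/2-\sigma\theta^{r+1}/4$, and Lemma 1 applies. ∎

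**Proof of Theorem 3.** We first find a factor model with long-range correlation. We then arrange for it to occur, with probability at least $1/2$, as the conditional law of some of the confounders.

**Step 1: a fact about the Ising model.** The Ising measure with parameter $t\in(0,1)$ on a graph gives the signs $\eta$ a weight proportional to $\prod_{ij}(1+t\eta_i\eta_j)$, where the product is over edges. Let $\Delta\ge3$ and $(\Delta-1)t>1$.

By [17, Theorem 2.4(I)], the Ising measures on $\Delta$-regular graphs whose girth tends to infinity converge locally in probability to $(\nu_++\nu_-)/2$. Here $\nu_\pm$ are the plus and minus measures on the $\Delta$-regular tree. In this range of $t$, the measure $\nu_+$ has magnetization $m_+>0$. By the FKG inequality and symmetry, all pair correlations under $\nu_\pm$ are at least $m_+^2$.

Hence, for every $r$, some finite simple $\Delta$-regular graph $G$ has vertices $o,o'$ at distance $r$ with

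$$\mathbb E[\eta_o\eta_{o'}]\ge b_0:=m_+^2/2.\tag{10}$$

We take $r\ge d+3$.

**Step 2: a factor model.** We construct a model of width $c$ with uniform sign confounders and factors $g_i\in[1,\Gamma]$ that are unchanged when all confounders change sign. It will have two variables $i_0,i_1$ at distance at least $r-1$, with confounders $u^0$ at $i_0$ and $u^1$ at $i_1$. Under the measure proportional to $\prod_ig_i$, these will satisfy $\mathbb E[u^0u^1]\ge b_1$, where $b_1>0$ does not depend on $r$.

For $c\ge3$, take $\Delta=c$ and $t=\theta$. The condition $(c-1)\theta>1$ is equivalent to $\Gamma>c/(c-2)$. The confounders are the spins of $G$. The variables are its edges, with $g_{ij}=(1+\theta\eta_i\eta_j)/(1-\theta)$. Choose $i_0$ and $i_1$ incident to $o$ and $o'$, and take $u^0=\eta_o$, $u^1=\eta_{o'}$ and $b_1=b_0$.

For $c=2$, take $\Delta=3$ and $t=(\Gamma-1)/(\Gamma+3)$. The condition $2t>1$ is equivalent to $\Gamma>5$. The variables are the vertices of $G$, and the confounders are signs $u_e$ on its edges. Let $g_i=\Gamma$ if the three signs at $i$ agree, and $g_i=1$ otherwise. To relate this model to the Ising measure, consider the joint weight

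$$\prod_i\prod_{e\ni i}\big(1+\sqrt t\,\eta_iu_e\big).$$

Summing over $\eta_i$ gives $2(1+3t)$ if the three signs at $i$ agree, and $2(1-t)$ otherwise. The ratio of these numbers is $\Gamma$, so $u$ has the required law. Summing over $u$ instead gives the Ising measure. Given $\eta$, the edge signs are independent, with

$$\mathbb E[u_{ij}\mid\eta]=\frac{\sqrt t\,(\eta_i+\eta_j)}{1+t}.$$

Take $i_0=o$ and $i_1=o'$, and let $u^0$ and $u^1$ be the signs of an edge at each. Ising pair correlations are nonnegative, so (10) gives $\mathbb E[u^0u^1]\ge tb_0/(1+t)^2=:b_1$.

In either case, remove the two distinguished factors, and let $\mu\propto\prod_{i\ne i_0,i_1}g_i$. Put

$$f=u^0g_{i_0}/\Gamma,\qquad h=u^1g_{i_1}/\Gamma.$$

These functions take values in $[-1,1]$ and are carried by $\{i_0\}$ and $\{i_1\}$. By symmetry they have $\mu$-mean zero. Moreover,

$$\rho:=\mathbb E_\mu[fh]\ \ge\ b_1\,\mathbb E_\mu[g_{i_0}g_{i_1}]/\Gamma^2\ \ge\ b_1/\Gamma^2.$$

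**Step 3: the selection diagram.** Take $N$ independent copies of the variables and confounders. Merge all copies of $i_0$ into a treatment $X$, and all copies of $i_1$ into an outcome $Y$. The width is still $c$. A shortest path from $X$ to $Y$ stays inside one copy, so $\operatorname{dist}(X,Y)\ge d$.

Every other variable has no observed parents and equals 1 with probability $g_i/(\Gamma+1)$. This probability lies between $1/(\Gamma+1)$ and $\Gamma/(\Gamma+1)$, so the mechanism is $\Gamma$-bounded. Make all these variables, denoted $\mathbf Z$, parents of both $X$ and $Y$. Add $X\to Y$ and the single selection arrow $S\to Y$.

Call a copy *successful* if all its variables in $\mathbf Z$ equal 1. Choose $N$ so large that a successful copy exists with probability $\pi\ge1/2$. If no copy is successful, let $X$ and $Y$ be uniform. Otherwise, evaluate $f$ and $h$ on the confounders of the first successful copy, and give $X$ and $Y$ the respective means

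$$\theta f\qquad\text{and}\qquad\frac{\sigma\theta}2\,(h-\theta\rho X).$$

Both lie in $[-\theta,\theta]$.

Fix a value $z$ of $\mathbf Z$ that has a successful copy. Given $z$, the confounders of the first such copy have law $\mu$. Hence $X$ is uniform given $z$, and

$$\mathbb E[h\mid z,x]=\mathbb E_\mu[h\,(1+\theta xf)]=\theta\rho x.$$

So $Y$ is uniform given $(z,x)$, and the observational distribution does not depend on $\sigma$.

Under $do(X=1)$, the conditional mean of $h$ given $z$ is zero. Therefore $P^*_1(Y=1)=1/2-\sigma\theta^2\rho\pi/4$. Lemma 1 gives the theorem with $b=\theta^2b_1/(8\Gamma^2)$. ∎

## The upper bounds

**Proof of Theorem 4.** The true effect is the sum of $Q^*[V\setminus X]$ over the values of $V\setminus(X\cup Y)$. By (2), the corresponding summand of (4) equals

$$\frac{Q^*[V]\;Q^*[V\setminus(X\cup W)]}{Q^*[V\setminus W]}.$$

Apply Lemma 4 to the target model, with $T=V$, $A=X$ and $B=W$. The ratio of the two summands lies in $[e^{-\delta},e^\delta]$. The summands are positive, so the same holds for the sums.

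It follows that the true value lies in the known interval $[e^{-\delta}\widehat P_x(y),\,e^\delta\widehat P_x(y)]\cap[0,1]$. This interval has length at most $1-e^{-2\delta}\le2\delta$, so its midpoint has error at most $\delta$. ∎

**Proof of Theorem 5.** The chain rule gives $P^*_x(v\setminus x)=\prod_{i\notin X}q_i$, where

$$q_i=\frac{Q^*[T_i\setminus X]}{Q^*[T_{i-1}\setminus X]}.$$

Put $\delta=cK\sqrt{\max\{k,m\}}\,\lambda^{r+1}$. We claim that $|\log(\widetilde q_i/q_i)|\le\delta$ for every $i\notin X$.

If $\operatorname{dist}(i,X)\ge r$, then $\widetilde q_i=Q^*[T_i]/Q^*[T_{i-1}]$. The claim follows from Lemma 4 with $T=T_i$, $A=\{i\}$ and $B=X\cap T_i$.

If $\operatorname{dist}(i,X)<r$, then $\operatorname{dist}(i,W)\ge d-r+1\ge r$. In particular, $i\notin W$. Applying (2) with the changed set $X\cup W$ gives

$$\widetilde q_i=\frac{Q^*[T_i\setminus(X\cup W)]}{Q^*[T_{i-1}\setminus(X\cup W)]}.$$

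The claim follows from Lemma 4 with $T=T_i\setminus X$, $A=\{i\}$ and $B=W\cap T_i$.

Each $\widetilde q_i$ is a probability distribution in $v_i$ whose other arguments are earlier variables. So $\widetilde P_x$ is a probability distribution.

Fix the earlier variables, and put $\zeta=\log(\widetilde q_i/q_i)\in[-\delta,\delta]$. Hoeffding's lemma gives

$$1=\mathbb E_{q_i}e^\zeta\le\exp\big(\mathbb E_{q_i}\zeta+\delta^2/2\big),$$

that is, $\mathrm{KL}(q_i\,\|\,\widetilde q_i)\le\delta^2/2$. The chain rule for relative entropy yields $\mathrm{KL}(P^*_x\,\|\,\widetilde P_x)\le n\delta^2/2$. By Pinsker's inequality, the total variation distance is at most $\delta\sqrt n/2$. ∎
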